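# Exact Constrained Thompson Sampling in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Constrained Thompson sampling (CoTS) chooses among $n$ transmission rates by sampling a product of beta distributions conditioned to be monotone. It was proposed together with a linear-time sampler, SITS, that was claimed to be exact. We show that SITS is not exact. It makes the regret linear almost surely on an open set of channels, including a standard 802.11g benchmark. Our main result is that exactness is nevertheless possible at nearly linear cost. After $T$ transmissions, the posterior can be sampled exactly in $n\log^{O(1)}(n+T)$ expected operations, for every history. More generally, we sample any $n$ independent log-concave variables on an interval, conditioned on their order, in time nearly linear in $n$ and polylogarithmic in the Lipschitz constant of their log-densities. In the same model, estimating the normalizing constant within a factor of two requires $\Omega(n^{6/5})$ evaluations. Order-restricted sampling is therefore strictly easier than order-restricted integration.**

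***Index Terms*—Constrained Thompson sampling, Link rate selection, Exact sampling, Bayesian isotonic regression.**

## I. Introduction

A transmitter that learns its rate from acknowledgements knows one thing in advance: a faster rate is never more likely to succeed than a slower one. Thompson sampling can use this fact through a prior on monotone vectors. Every decision then needs a sample from an order-restricted posterior. The same task arises throughout Bayesian isotonic regression, where it is usually handled by Gibbs sampling [4]. For binomial data, the posterior mode is found in linear time by pooling adjacent violators [5]. We show that an exact sample costs the same, up to logarithmic factors.

We use the model of [1]–[3]. There are rates $0<r_1<\dots<r_n$. A transmission at rate $r_i$ succeeds independently with unknown probability $\theta_i$, where
$$\theta\in\Theta=\{\lambda:1\ge\lambda_1\ge\dots\ge\lambda_n\ge0\}.$$
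Let $i^*$ maximize $r_i\theta_i$, and let $N_i(T)$ count the uses of $r_i$ in $T$ slots. The regret is
$$R(T)=\sum_i N_i(T)\,(r_{i^*}\theta_{i^*}-r_i\theta_i).$$
With a uniform prior on $\Theta$, and $s_i$ successes and $f_i$ failures at rate $r_i$, the posterior is
$$\pi(\lambda)\propto \mathbb 1\{\lambda\in\Theta\}\prod_{i=1}^n\lambda_i^{s_i}(1-\lambda_i)^{f_i}.\tag{1}$$
CoTS draws $\lambda\sim\pi$ and uses the rate that maximizes $r_i\lambda_i$. We study the more general density
$$p(x)=\frac1Z\exp\Big(-\sum_{i=1}^nV_i(x_i)\Big)\,\mathbb 1\{0\le x_1\le\dots\le x_n\le1\},\tag{2}$$
where the $V_i$ are convex. The posterior (1) has this form with $x_i=1-\lambda_i$.

In [2], the order constraint was dropped because exact sampling appeared too costly. In [1], Gupta, Eryilmaz and Srikant restored it, and presented an exact sampler of linear complexity as a key contribution. We settle this computational question up to logarithmic factors. Our contributions are as follows:

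1) We design an algorithm, Center-and-Pin (CAP), that samples (2) exactly. For $\kappa$-Lipschitz potentials it takes $n\log^{O(1)}(n\kappa)$ expected operations. This gives exact CoTS at a cost of $n\log^{O(1)}(n+T)$ per slot (Sections III and IV).
2) We prove that the sampler of [1] leads to linear regret on an open set of channels whenever $n\ge3$ (Section V-A).
3) We prove that estimating $Z$ requires $\Omega(n^{6/5})$ evaluations. No sampler that also computes the density of its output can match CAP on the class (2) (Section V-B).

## II. Existing Algorithms

Let $F_i$ be the distribution function of $\mathrm{Beta}(s_i+1,f_i+1)$. Sequential inverse transform sampling is the following procedure.

> **Algorithm 1** SITS [1]
>
> Set $\lambda_0=1$.
>
> **for** $i=1,\dots,n$: draw $\lambda_i$ from $F_i$ conditioned on $[0,\lambda_{i-1}]$.

Each conditioning divides by $F_i(\lambda_{i-1})$. The output density is therefore proportional to $\pi(\lambda)/\prod_{i\ge2}F_i(\lambda_{i-1})$, which differs from $\pi$. For example, with no data SITS gives $\mathbb E\lambda_n=2^{-n}$, whereas $\pi$ gives $1/(n+1)$. SITS is a proposal of the type used in the GHK simulator (see [6]), without its importance weights. It is known that approximate inference can give Thompson sampling linear regret [7].

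Plain rejection sampling is exact, but with no data it accepts with probability $1/n!$. For truncated Gaussians, Botev [8] improves the proposal by exponential tilting at a saddle point. This is the closest precursor we know to our centering step.

Recursive integration is exact for (1), but it uses polynomials of degree up to $n+T$. Numerical methods for these integrals are given in [9]. For the related problem of order statistics confined between boundaries, the recursions described in [10] cost $O(n^2)$ or $O(n^2\log n)$ operations.

Markov chain methods include Gibbs sampling [4], [11] and general log-concave samplers. The latter have polynomial guarantees. For instance, the bound in [12] for the uniform distribution on this polytope is $\tilde O(n^2)$ steps, each of which moves all $n$ coordinates.

We know of no earlier sampler for (1) or (2), exact or approximate in total variation, with a worst-case cost that is nearly linear in $n$ and polylogarithmic in $T$ or $\kappa$.

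## III. CAP: Center-and-Pin Sampling

### A. Intuition

CAP draws, or *pins*, coordinates one at a time. Set $x_0=0$ and $x_{n+1}=1$. A *segment* is a maximal run of unpinned indices. Given the pins, the segments are independent problems of the form (2). Within a segment, let $\tau_i$ be the conditional standard deviation of $x_i$, and let $\tau=\max_i\tau_i$.

> **Algorithm 2** Center-and-Pin
>
> Give every index the label $b_i=1$.
>
> **while** unpinned indices remain, **for** each current segment:
>
> 1) If its two pins are within $1/(n\kappa)$, draw the whole segment by rejection from sorted uniforms and skip the remaining steps.
> 2) Compute upper estimates $\tau_i^+$ of $\tau_i$. Set $b_i\leftarrow\min\{b_i,2^{\lceil\log_2\tau_i^+\rceil}\}$.
> 3) Let $k$ be a median of the indices with the largest label in the segment.
> 4) Draw $x_k$ exactly from its conditional marginal and pin it.

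Step 4 rests on three observations.

First, after a suitable shift, a segment is a mean-zero random walk weighted by functions that all peak at zero. This forces the two sides of every cut to overlap, so numerical errors grow only polynomially along the chain.

Second, blurring all the weights over a distance $h$ moves each marginal by at most $h$, however long the chain is. The blurred marginals can be computed with about $\tau/h$ Fourier modes.

Third, accuracy $\varepsilon$ costs about $1/\varepsilon$ per coordinate, while an exact draw needs that accuracy only with probability about $\varepsilon\tau/\tau_k$. The labels keep $\tau/\tau_k$ small.

### B. Efficient Implementation

*1) Preprocessing:* Let $V_i$ be convex and $\kappa$-Lipschitz. Extend it to $\mathbb R$ with slopes $\pm\kappa$, and put $\delta=1/(4n\kappa)$. Let $\hat V_i(x)$ be the average over $[x-\delta,x+\delta]$ of the linear interpolant of $V_i$ on $\delta\mathbb Z$. Then $\hat V_i$ is convex, and $|\hat V_i-V_i|\le1/(2n)$. Both $\hat V_i$ and $\hat V_i'$ can be computed from $O(1)$ values of $V_i$.

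We sample with the potentials $\hat V_i$ and accept with probability
$$\exp\Big(-\tfrac12-\sum_i(V_i-\hat V_i)(x_i)\Big)\in[e^{-1},1].$$
After replacing $\kappa$ by $4n\kappa^2$, we may thus assume that $|V_i'|\le\kappa$ and that $V_i'$ is $\kappa$-Lipschitz on $\mathbb R$. Rescaling a segment to $[0,1]$ preserves both bounds. From now on we consider a rescaled segment with $m\le n$ coordinates and marginals $p_i$.

Put $L=\log(n\kappa)$ and $q=\lceil CL\rceil$, where $C$ is a large absolute constant.

*2) Centering:* Let $c$ minimize
$$\Psi(x)=\sum_{i=1}^mV_i(x_i)-\sum_{j=0}^m\log(x_{j+1}-x_j),$$
with $x_0=0$ and $x_{m+1}=1$. Its gaps $\sigma_j=c_{j+1}-c_j$ satisfy
$$V_i'(c_i)=1/\sigma_{i-1}-1/\sigma_i.\tag{3}$$
Define
$$U_i(y)=V_i(c_i+y)-V_i(c_i)-V_i'(c_i)y,\qquad g_i=e^{-U_i},$$
$$w_j(\xi)=\sigma_j^{-1}e^{-1-\xi/\sigma_j}\,\mathbb 1\{\xi\ge-\sigma_j\}.$$
The density $w_j$ has mean zero and variance $\sigma_j^2$. By (3) and summation by parts, $y=x-c$ has density proportional to
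$$\prod_{i=1}^mg_i(y_i)\prod_{j=0}^mw_j(y_{j+1}-y_j),\qquad y_0=y_{m+1}=0.\tag{4}$$

*3) Blurring:* This step takes a scale $\rho\in[\tau,1]$ and a power of two $\varepsilon\in[(n\kappa q)^{-6},1]$. Set
$$W=4q\rho,\qquad h=\varepsilon\rho,\qquad\eta=h/(2q+1).$$
Let $J_i=W/\eta$ for $1\le i\le m$, and $J_0=J_{m+1}=0$. Put
$$a_{i,l}^\pm=|U_i'(\pm l\eta)-U_i'(\pm(l-1)\eta)|\quad(1\le l\le J_i),\qquad a^\pm_{i,J_i+1}=1/\eta.$$
With $\phi(z)=\eta\log(1+e^{z/\eta})$, define for $0\le i\le m+1$
$$G_i(z)=\exp\Big(-\sum_\pm\sum_{l=1}^{J_i+1}a_{i,l}^\pm\,\phi\big(\pm z-(q+l)\eta\big)\Big).\tag{5}$$

*4) Fourier recursion:* Work on the circle $[-8W,8W)$. Let $w_j^\circ$ be $w_j$ restricted to $[-4W,4W]$. Its Fourier transform is explicit. Let $\Pi$ project onto the frequencies $|\omega|\le2q/\eta$. Let $\tilde G_i$ be the projection of the periodization of $G_i$, computed numerically as in Lemma 4. Run
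$$\psi_0=\tilde G_0,\qquad\psi_j=\tilde G_j\cdot(w_{j-1}^\circ*\tilde\alpha_{j-1}),\qquad\tilde\alpha_j=\Pi\psi_j.\tag{6}$$
Run the same recursion from the right end, with reflected kernels. The approximate marginal $\tilde p_i$ is the normalized product of $\tilde G_i$ and the two convolved messages arriving at $i$. Lemmas 5 and 6 turn these approximations into Steps 2 and 4.

**Remark 1.** *Several tools are borrowed. Solving optimality conditions on a path by propagation and bisection appears in [13]. Lemma 4 uses a two-norm argument of Lasota–Yorke type [14]. Exact generation from successively sharper bounds is classical [15].*

## IV. Upper Bound

We make two assumptions.

**Assumption 1** (Potentials). Each $V_i$ is convex and $\kappa$-Lipschitz on $[0,1]$, for a given $\kappa\ge2$.

**Assumption 2** (Cost model). Real arithmetic, comparisons, elementary functions, uniform random draws and evaluations of one $V_i$ each cost one operation.

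**Theorem 1.** *Under Assumptions 1 and 2, CAP returns a sample with density exactly (2) in $n\log^{O(1)}(n\kappa)$ expected operations. The implied constants are absolute.*

**Corollary 1.** *For every history of $T$ transmissions, the posterior (1) can be sampled exactly in $n\log^{O(1)}(n+T+1)$ expected operations.*

*Proof of Corollary 1.* Let $\delta=1/(n+T)$. The function $\prod_i(\lambda_i+\delta)^{s_i}(1-\lambda_i+\delta)^{f_i}$ dominates the product in (1). Its potentials are convex and $T(n+T)$-Lipschitz. Substituting $(\lambda_i+\delta)/(1+2\delta)$ shows that its integral over $\Theta$ is larger by a factor of at most $(1+2\delta)^{n+T}\le e^2$. Sample it by Theorem 1 and apply rejection. □

The rest of this section proves Theorem 1. We write $\Gamma$ for a factor of size at most $(n\kappa q)^{O(1)}$. It may change between occurrences, but its exponent never depends on $C$. A quantity is *negligible* if it is at most $\Gamma e^{-q}$. Taking $C$ large makes each negligible quantity smaller than any prescribed $1/\Gamma$.

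We use three standard facts.

- **(F1)** Marginals of log-concave densities are log-concave. If a real variable $Y$ has a log-concave density $u$ and standard deviation $\tau$, then $1/(8\tau)\le\sup u\le1/\tau$ and $\mathbb P(|Y-\mathbb EY|>a\tau)\le e^{1-a}$ [16].
- **(F2)** For nonnegative functions, write $u\preceq v$ if $u(z)v(y)\le u(y)v(z)$ whenever $y<z$. Such relations can be multiplied. They are preserved by mixtures in either argument, and by convolving both sides with a log-concave density. For densities, they imply stochastic order. A log-concave $u$ satisfies $u\preceq u(\cdot-a)$ for $a\ge0$ [17].
- **(F3)** Increasing events of independent real variables are positively correlated [18].

### A. Computing the Center

**Lemma 1.** *We have $\sigma_j\ge1/(3n\kappa)$. The point $c$ can be computed to accuracy $e^{-q}$ in $mL^{O(1)}$ operations.*

*Proof.* Some gap is at least $1/(m+1)$, and by (3) consecutive reciprocals differ by at most $\kappa$. This gives the bound.

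Fix the middle coordinate $x_k=z$ and minimize $\Psi$ over the others. To find the resulting gap $\sigma_{k-1}(z)$, guess it and propagate (3) leftwards. Declare $x_0=-\infty$ if a reciprocal gap becomes nonpositive. Since each $V_i'$ is nondecreasing, the resulting $x_0$ is monotone in the guess. Bisection therefore finds $\sigma_{k-1}(z)$, and likewise $\sigma_k(z)$.

The partial minimum has derivative $V_k'(z)-1/\sigma_{k-1}(z)+1/\sigma_k(z)$. It is strongly convex with modulus at least $(m+1)^{-2}$, because the barrier is. We need only consider $z$ at distance at least $1/(4n\kappa)$ from the ends, where all these gaps are at least $1/\Gamma$. A second bisection thus finds $c_k$ to accuracy $e^{-2q}$, in $O(mq^2)$ operations in total.

Now recurse on both halves. Moving the endpoints by at most $\zeta$ moves the minimizer by at most $\zeta$. Otherwise, after exchanging the two minimizers if needed, $c'-c$ would first attain a positive maximum at an interior index $i$. There $\sigma'_{i-1}>\sigma_{i-1}$ and $\sigma'_i\le\sigma_i$. Then (3) gives $V_i'(c_i')<V_i'(c_i)$, contradicting convexity. Errors therefore only add over the $O(L)$ levels. □

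From now on $c$ is the computed point, and $\sigma_j$, $g_i$, $w_j$ are defined from it. Then $1/B\le\sigma_j\le1$, where $B=4n\kappa$. Equation (3) holds up to a negligible error. Hence the ratio of the normalized density (4) to the true density of $y$ differs from 1 negligibly.

### B. Overlap Across a Cut

Call a function *peaked* if it takes values in $[0,1]$, equals 1 at zero, and is monotone on each half-line. A *step* is a variable with density $w_j$ or its reflection.

A sum $S$ of independent steps with total variance $v$ satisfies $\mathbb ES^4\le9v^2$. Hölder's inequality gives $\mathbb ES_+=\mathbb E|S|/2\ge\sqrt v/6$. By Cauchy–Schwarz,
$$\mathbb P(S\ge\sqrt v/12)\ge1/144,\tag{7}$$
and the same holds for $-S$.

**Lemma 2.** *Let $S_1,S_2,\dots$ be the partial sums of at most $n+1$ independent steps. Let $u_1,u_2,\dots$ be peaked, and put $H(y)=\mathbb E\prod_iu_i(y+S_i)$. Then $H(y)\ge\sup H/\Gamma$ for all $|y|\le\delta_0:=1/(24B)$.*

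*Proof.* Split the indices into $O(L)$ consecutive groups, in each of which $\operatorname{Var}S_i$ grows by a factor of at most $1+1/1152$. Apply (7) at the first index of a group, and Kolmogorov's maximal inequality to the later increments. With probability at least $1/288$, all $S_i$ in the group are at least $\delta_0$. By (F3),
$$\mathbb P(S_i\ge\delta_0\text{ for all }i)\ge288^{-O(L)}\ge1/\Gamma.$$

Let $u_i^-(y)=u_i(\min\{y,0\})$, and define $H^-$ from these functions. Since $u_i^-=1$ on $[0,\infty)$, we get $H^-(y)\ge1/\Gamma$ for $|y|\le\delta_0$. Also $u_i\preceq u_i^-$, so repeated use of (F2) gives $H\preceq H^-$. For $z>y$,
$$H(z)H^-(y)\le H(y)H^-(z)\le H(y).$$
Thus $H(z)\le\Gamma H(y)$. The case $z<y$ is symmetric. □

For the analysis we introduce a compactly supported version of (5). Let $\bar\phi$ be the continuous function that vanishes on $(-\infty,-q\eta]$, has derivative $\phi'$ on $(-q\eta,q\eta)$, and has derivative 1 afterwards. It is convex, and $|\phi-\bar\phi|\le\eta e^{-q}$.

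Define $\bar g_i$ by (5) with $\bar\phi$ in place of $\phi$, and set it to zero for $|y|>J_i\eta+h$. It is log-concave and peaked. It equals 1 on $[-\eta,\eta]$ and vanishes outside $[-2W,2W]$. For $0\le a\le b\le m+1$, put
$$Z(a,b)=\int\prod_{i=a}^b\bar g_i(y_i)\prod_{j=a}^{b-1}w_j(y_{j+1}-y_j)\,dy_a\cdots dy_b.$$
Let $\bar p_i$ be the marginals of the normalized integrand of $Z(0,m+1)$.

**Lemma 3.** *(a) We have $\tau_i\ge1/\Gamma$, and $\mathbb P(\max_i|y_i|>W)$ is negligible.*

*(b) For $a\le b<d$,*
$$Z(a,b)\,Z(b+1,d)\le\Gamma\, Z(a,d).\tag{8}$$

*Proof.* (a) The two end factors of (4), divided by their values at zero, are within a factor $e$ of peaked functions. These factors, and each $g_i$, are at least $1/2$ on $[-\delta_0,\delta_0]$. Apply Lemma 2 on each side of $i$. It shows that the marginal of $y_i$ is at least $1/\Gamma$ times its supremum throughout $[-\delta_0,\delta_0]$.

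That supremum is therefore at most $\Gamma$, so $\tau_i\ge1/\Gamma$ by (F1). It is also at least 1, since the support has length 1. Hence $\mathbb P(|y_i|\le\tau_i)\ge1/\Gamma$. The tail bound in (F1) now gives $|\mathbb Ey_i|\le(2+\log\Gamma)\tau_i\le q\tau_i$. A second use of that bound proves the claim about $W$. In particular, $\eta\ge1/\Gamma$.

(b) Draw independently from the normalized integrands of $Z(a,b)$ and $Z(b+1,d)$. Let $Y$ and $Y'$ be the two coordinates next to the cut. Then
$$Z(a,d)=Z(a,b)\,Z(b+1,d)\,\mathbb E\,w_b(Y'-Y).$$
The density of $Y$ is proportional to $\bar g_bH$, with $H$ as in Lemma 2, and is supported in $[-2W,2W]$. So $|Y|\le\min\{\eta,\delta_0\}$ with probability at least $1/\Gamma$. The same holds for $Y'$. When both events occur, $w_b(Y'-Y)\ge e^{-2}$. □

### C. Accuracy of the Fourier Recursion

**Lemma 4.** *All the $\tilde p_i$ are computed in $mL^{O(1)}/\varepsilon$ operations, and $\sup|\tilde p_i-\bar p_i|$ is negligible.*

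*Proof.* **The weights.** For $|\operatorname{Im}z|\le\eta$ we have $\operatorname{Re}e^{z/\eta}\ge0$, and hence $\operatorname{Re}\phi(z)\ge\max\{0,\operatorname{Re}z\}$. Thus $G_i$ is analytic on this strip, with
$$|G_i(z)|\le\exp\Big(-\big(|\operatorname{Re}z|/\eta-q-J_i-1\big)_+\Big).$$
Together with $|\phi-\bar\phi|\le\eta e^{-q}$, this shows that the periodization of $G_i$ differs negligibly from $\bar g_i$ on the circle. On the strip it is bounded by 1 plus a negligible amount. Its Fourier coefficients are therefore at most $2e^{-\eta|\omega|}$.

An FFT on $O(qW/\eta)=O(q^3/\varepsilon)$ points gives the retained coefficients to accuracy $\Gamma e^{-2q}$. Each sample value is obtained to that accuracy in $O(q)$ operations: replace $\phi(y)$ by $y_+$ when $|y|>2q\eta$, and use prefix sums. It follows that $\tilde G_i-\bar g_i$ is negligible on the circle, and that $|\tilde G_i|\le1+1/n$ for $|\operatorname{Im}z|\le\eta/2$. Products in (6) are computed by FFT, which gives the stated cost.

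**High frequencies.** We claim that, for a large absolute constant $K$, the numbers $d_j=\sup_{|\omega|\ge K/\eta}|\int w_j^\circ(\xi) e^{-\mathrm i\omega\xi}d\xi|$ satisfy
$$\prod_{j=a}^{b-1}d_j\le\Gamma\,Z(a,b).\tag{9}$$

Call step $j$ *large* if $\sigma_j>\eta/100$, and *small* otherwise. Cut each run of small steps into groups of variance at most $2(\eta/100)^2$. All but the last group in a run can be given variance at least $(\eta/100)^2$.

Let $I=[-\eta/2,\eta/2]$. From any point of $I$, a large step lands in $I$ with probability at least $\eta/(100e^2\sigma_j)$. By (7) and Kolmogorov's inequality, a group has a prescribed sign and maximal displacement at most $\eta/2$ with probability at least $1/144-8\cdot10^{-4}>0$. Choosing the sign towards zero keeps the walk in $[-\eta,\eta]$ and returns it to $I$. All weights equal 1 on $[-\eta,\eta]$. Hence, for an absolute constant $c_*>0$,
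$$Z(a,b)\ge c_*\eta\prod_{j\text{ large}}\frac{c_*\eta}{\sigma_j}\prod_{j\text{ small}}\exp\Big(-\frac{\sigma_j^2}{c_*\eta^2}\Big).$$

On the other hand, $w_j^\circ$ has total variation at most $2/\sigma_j$, so $d_j\le2\eta/(K\sigma_j)$. For a small step, the truncation removes mass at most $e^{-q}$, so
$$d_j\le(1+K^2\sigma_j^2/\eta^2)^{-1/2}+e^{-q}\le(1+K^2)^{-\sigma_j^2/(2\eta^2)}+e^{-q}.$$
The terms $e^{-q}$ change the product by a factor of at most 2. Comparing the two products proves (9) for large $K$.

**Error propagation.** Let $\|\cdot\|$ be the $L^2$ norm on the circle. Put $A_ju=\bar g_j\cdot(w_{j-1}^\circ*u)$ and $\alpha_j=A_j\cdots A_1\bar g_0$. For inputs supported in $[-2W,2W]$, neither truncation nor periodicity affects $A_j$.

Thus $A_j\cdots A_{a+1}\bar g_a$ has integral $Z(a,j)$. For $a<j$, its supremum is at most $BZ(a,j-1)\le\Gamma Z(a,j)$, by (8) and $Z(j,j)\ge2\eta$. Its norm is therefore within a factor $\Gamma$ of $Z(a,j)$, and this also holds for $a=j$. Since $\sup|w_a^\circ*u|\le\Gamma\|u\|$, we obtain
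$$\|A_j\cdots A_{a+1}u\|\le\Gamma Z(a+1,j)\|u\|.\tag{10}$$

Let $\|u\|_*^2$ be the average of the squared norms of $u$ on the lines $\operatorname{Im}z=\pm\eta/2$. In Fourier terms, this weights frequency $\omega$ by $\cosh(\eta\omega)$. Hence $\Pi$ contracts $\|\cdot\|_*$, and $\|u-\Pi u\|\le2e^{-q}\|u\|_*$. Splitting the frequencies at $K/\eta$ gives
$$\|\psi_j\|_*\le(1+1/n)\big(d_{j-1}\|\psi_{j-1}\|_*+e^K\|\tilde\alpha_{j-1}\|\big).$$

Assume inductively that $\|\tilde\alpha_a\|\le2\|\alpha_a\|$ for all $a<j$. Unrolling the last inequality and using (9) and (8),
$$\|\psi_j\|_*\le\Gamma Z(0,j)+\Gamma\sum_{a<j}Z(0,a)Z(a+1,j)\le\Gamma Z(0,j).$$
Define the local errors $e_0=\tilde\alpha_0-\alpha_0$ and $e_a=\tilde\alpha_a-A_a\tilde\alpha_{a-1}$. They come from the projection and from $\tilde G_a-\bar g_a$, so $\|e_a\|\le\Gamma e^{-q}Z(0,a)$ for $a\le j$. By (10) and (8),
$$\|\tilde\alpha_j-\alpha_j\|\le\|e_j\|+\Gamma\sum_{a<j}Z(a+1,j)\|e_a\|\le\Gamma e^{-q}Z(0,j).$$
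This $\Gamma$ does not depend on $j$, so the induction closes for large $C$.

The recursion from the right is symmetric. One more convolution turns these bounds into uniform bounds. The unnormalized marginal at $i$ thus has error at most $\Gamma e^{-q}Z(0,i-1)Z(i+1,m+1)$. By (8), this is a negligible multiple of the normalizer $Z(0,m+1)$. □

### D. An Exact Draw from One Marginal

**Lemma 5.** *Given $\rho$, $\varepsilon$ and $k$, we can compute deterministically in $mL^{O(1)}/\varepsilon$ operations:*

*(a) estimates $\hat\tau_i$ with $|\hat\tau_i-\tau_i|\le2\varepsilon\rho$ for all $i$;*

*(b) a step function $0\le E\le p_k$, with $L^{O(1)}/\varepsilon$ pieces, such that $\int E\ge1-O(\varepsilon\rho/\tau_k)$.*

*Proof.* Let $g_i^\circ=g_i\mathbb 1_{[-W,W]}$, and let $p_i^\circ$ be the marginals of (4) with these weights. The coefficients in (5) telescope. Hence, almost everywhere,
$$-(\log\bar g_i)'(y)\le U_i'(y)\quad\text{on }[0,W],$$
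$$-(\log\bar g_i)'(y)\ge U_i'((y-h)_+)\quad\text{on }[0,W+h].$$
With their mirror images, these inequalities give $g_i^\circ(\cdot+h)\preceq\bar g_i\preceq g_i^\circ(\cdot-h)$. The two blurred end factors are mixtures of the original ones shifted by at most $h$, so they satisfy the same relations. Shifts commute with products and convolutions, so (F2) yields
$$p_i^\circ(\cdot+h)\preceq\bar p_i\preceq p_i^\circ(\cdot-h).\tag{11}$$

(a) By (11), the quantiles of $\bar p_i$ and $p_i^\circ$ differ by at most $h$. So do their standard deviations. Compute the first two moments of $\tilde p_i$ from its Fourier coefficients. All remaining errors are negligible, by Lemmas 3 and 4.

(b) If $\hat\tau_k<4h$, then $\tau_k\le6h$ and $E=0$ suffices. Otherwise put $M=2/\hat\tau_k$. Then $\sup\bar p_k\le M\le3/\tau_k$. By (11),
$$\bar p_k(y-h)\int_y^\infty p_k^\circ\le p_k^\circ(y)\int_{y-h}^\infty\bar p_k,\qquad \bar p_k(y+h)\int_{-\infty}^yp_k^\circ\le p_k^\circ(y)\int_{-\infty}^{y+h}\bar p_k.$$
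Add these inequalities and use the unimodality of $\bar p_k$. For $y\in[lh,(l+1)h)$,
$$p_k^\circ(y)\ge\frac{\min\{\bar p_k((l-1)h),\,\bar p_k((l+2)h)\}}{1+2hM}.$$
Since $\bar p_k$ has total variation at most $2M$, the numerator integrates to at least $1-6hM$.

On $[-2W,2W]$, replace $\bar p_k$ in this bound by $(\tilde p_k-h/W)_+$, evaluated on the grid by FFT. Then multiply by $1-h$ and shift by $c_k$. By Lemmas 3 and 4, the result lies below $p_k$. The additional loss of mass is $O(h)$. □

A scale $\rho\in[\tau,4\tau]$ can now be found in $mL^{O(1)}$ operations. Start with $\rho=1$ and use $\varepsilon=1/32$. Halve $\rho$ as long as $\max_i\hat\tau_i\le3\rho/8$. This preserves $\rho\ge\tau$, and it stops after $O(L)$ halvings by Lemma 3(a).

**Lemma 6.** *An exact draw from $p_k$ takes $mL^{O(1)}\tau/\tau_k$ expected operations.*

*Proof.* Fix $\rho\in[\tau,4\tau]$, and let $\nu_0=\lfloor6\log_2(n\kappa q)\rfloor$. We construct functions $0=E_0\le E_1\le\cdots$ that converge to $p_k$.

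For $\nu\le\nu_0$, take the maximum of the functions from Lemma 5(b) for $\varepsilon=2^{-1},\dots,2^{-\nu}$. Let $E_\nu$ be this maximum times $1-2^{-\nu_0}$.

For $\nu>\nu_0$, interpolate each $e^{-V_i}$ linearly on $N$ equal cells. For $N\ge\kappa$, the relative error is $O(\kappa^2/N^2)$. With $N=O(\kappa\sqrt n\,2^{\nu/2})$, the resulting marginal is within a factor $1\pm2^{-\nu}/10$ of $p_k$. It is piecewise polynomial of degree at most $2m$, and recursive integration computes it in $O(m^2N)$ operations. Let $E_\nu$ be this marginal times $1-2^{-\nu}$. For every $\nu\ge\nu_0$,
$$E_\nu\le(1-0.9\cdot2^{-\nu})\,p_k\le E_{\nu+1}\le p_k.$$

Draw $\zeta$ uniformly from $[0,1]$. Compute successive levels until $\int E_\nu\ge\zeta$. Then sample from the density proportional to $E_\nu-E_{\nu-1}$. The output has density $\sum_\nu(E_\nu-E_{\nu-1})=p_k$.

To sample the difference, first choose a piece according to its mass. On a constant piece, draw uniformly. On a polynomial piece, use rejection from the uniform distribution. By Markov's inequality for polynomials, a nonnegative polynomial of degree $d\ge1$ is at most $8d^2$ times its average on an interval. This rejection step therefore costs $O(n^3)$ in expectation.

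Level $\nu$ is reached with probability $O(2^{-\nu}\tau/\tau_k)$. Its cost is $mL^{O(1)}2^\nu$ for $\nu\le\nu_0+1$, and $O(n^3\kappa2^{\nu/2})$ afterwards. There are $O(L)$ levels of the first kind. The remaining levels contribute $O(n^3\kappa2^{-\nu_0/2}\tau/\tau_k)=O(\tau/\tau_k)$. □

### E. Proof of Theorem 1

Put $D=4(q+1)$. In Step 2, use Lemma 5(a) with $\varepsilon=\Theta(1/D)$ to obtain
$$\tau_i\le\tau_i^+\le\tau_i+\tau/(4D).$$
Here standard deviations and labels are measured in the original coordinates. In Step 1, if the left pin is $a$, accept with probability $\exp(-1-\sum_i(V_i(x_i)-V_i(a)))\in[e^{-2},1]$.

**Correctness.** Each chosen index is a deterministic function of the earlier pins, and each draw has the exact conditional law. The output therefore has density (2). We may view the algorithm as revealing the coordinates of a single $x\sim p$.

**Number of rounds.** Step 2 is applied only to segments of length at least $1/(n\kappa)$. By Lemma 3(a), all labels are at least $1/\Gamma$, so they take $O(L)$ values. Follow a nested sequence of segments. Its largest label never increases. While that label stays the same, the number of indices carrying it at least halves in every round. There are thus $O(L^2)$ rounds.

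**Cost of a round.** Fix an index $i$ and rounds $t\le t'$. Let $\mu_i(t)$ and $\tau_i(t)$ be the conditional mean and standard deviation at round $t$. By (F1), the event
$$|x_i-\mu_i(t)|>(q+1)\tau_i(t)$$
has probability at most $e^{-q}$. Except with probability $2e^{-q}$, its conditional probability at round $t'$ is at most $1/2$. In that case, if $i$ is still unpinned, its conditional density has supremum at least $1/(D\tau_i(t))$. Then (F1) gives $\tau_i(t')\le D\tau_i(t)$.

Each label is either 1 or an upper bound on the standard deviation at some round so far. So in any given round, except with negligible probability, $\tau_i\le Db_i$ for all unpinned $i$. The chosen index $k$ then satisfies
$$\tau\le Db_k\le2D\tau_k+\tau/2,$$
and hence $\tau/\tau_k\le4D$. On the exceptional event, Lemma 3(a) still gives $\tau/\tau_k\le\Gamma$.

The segments of a round contain at most $n$ indices in total. By Lemma 6, each round costs $nL^{O(1)}$ in expectation. □

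## V. Lower Bounds

### A. The Regret of SITS

SITS lets a lower rate cap the samples of all higher rates, but it passes no information in the opposite direction. A rate that is no longer used can therefore obstruct the optimal rate forever.

**Theorem 2.** *Let $1>\theta_1>\dots>\theta_n>0$. Suppose that the optimal index $i^*$ is unique, that $i^*\ge3$, and that $r_{i^*-1}<r_{i^*}\theta_{i^*}$. If CoTS is implemented with SITS, then*
$$\liminf_{T\to\infty}R(T)/T>0\quad\text{almost surely},$$
*and $\mathbb E[R(T)]=\Omega(T)$.*

*Proof.* Write $k=i^*$. If a sequence of events has conditional probabilities bounded away from zero along a sample path, then the events occur with positive lower frequency, almost surely. This follows from the martingale strong law, and we use it twice.

For each $i$, the distribution $F_i$ either concentrates at $\theta_i$ or eventually stops changing. So, almost surely, its mass on any fixed neighbourhood of $\theta_i$ is bounded away from zero. Choose disjoint neighbourhoods so small that $k$ is optimal throughout their product. Conditioning on $[0,\lambda_{i-1}]$ can only increase the mass of a subset of that interval. Hence SITS draws from the product with conditional probability bounded away from zero, and $\liminf_t N_k(t)/t>0$.

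Put $\gamma=r_{k-1}/r_k<\theta_k$. Rate $k-1$ is used only if $\lambda_k\le\gamma\lambda_{k-1}$. Given $\lambda_{k-1}=u$, this event has probability
$$\frac{F_k(\gamma u)}{F_k(u)}=\gamma^{s_k+1}\,\mathbb E_{X\sim F_k}\Big[\Big(\frac{1-\gamma X}{1-X}\Big)^{f_k}\,\Big|\,X\le u\Big]\le F_k(\gamma).$$
The inequality holds because the integrand is nondecreasing in $X$, so the expression is largest at $u=1$. Moreover,
$$F_k(\gamma)=\mathbb P\big(\mathrm{Bin}(N_k+1,\gamma)\ge s_k+1\big).$$
Since $s_k/N_k\to\theta_k>\gamma$, this decays exponentially in $N_k$, and hence in $t$. By the conditional Borel–Cantelli lemma, rate $k-1$ is used only finitely often.

Thus $F_{k-1}$ is eventually a fixed beta distribution. Since $k-1\ge2$, the event
$$\lambda_1\ge\theta_1/2,\qquad\lambda_{k-1}<r_1\theta_1/(2r_k)$$
has conditional probability at least $(1-F_1(\theta_1/2))\,F_{k-1}(r_1\theta_1/(2r_k))$. This is bounded away from zero. On this event, $r_k\lambda_k\le r_k\lambda_{k-1}<r_1\lambda_1$, so a suboptimal rate is used. This proves the first claim, and Fatou's lemma gives the second. □

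The *steep* 802.11g scenario of [1] satisfies the hypotheses: $i^*=5$ and $r_4=18<21.6=r_5\theta_5$. The slope in Theorem 2 is random and may be too small to appear in a short simulation. The regret theorem of [1] concerns exact sampling on a finite parameter set and is not affected.

For any $n\ge3$ rates, the hypotheses hold for every strictly decreasing $\theta\in(0,1)^n$ near $(1,\dots,1)$. SITS therefore has linear Bayesian regret under the uniform prior on $\Theta$. With CAP, the Bayesian regret is $O(r_n\sqrt{nT})$, by the bound of [19] for exact Thompson sampling under any prior.

### B. The Cost of Integration

The natural repair of SITS is to compute the correct conditional densities and sample them in turn. Their product is $p(x)$, which determines $Z$. The next theorem shows that this approach cannot take nearly linear time on the class (2). Its proof combines the perturbation idea behind randomized quadrature bounds for convex functions [20] with Erdős's antichain argument [21].

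**Theorem 3.** *Let $\kappa=n^3$. Suppose that a randomized algorithm estimates $Z$ within a factor of 2, with probability at least $2/3$, on every input satisfying Assumption 1. Then on some such input it makes $\Omega(n^{6/5})$ evaluations in expectation.*

*Proof.* For the $i$-th potential, use the coordinate $v=nx-(i-1)$. Divide $0\le v\le1$ into $N$ equal cells. On each cell, let $V_i$ equal either $v^2$ or its chord, according to an independent fair bit. Outside this range, continue $V_i$ with slopes $\pm n^2$ in $v$. The resulting potentials are convex and $n^3$-Lipschitz in $x$.

Let $Z_i=\int_{(i-1)/n}^{i/n}e^{-V_i}$, which lies in $[1/(en),1/n]$. For large $n$,
$$\prod_iZ_i\le Z\le\prod_i(Z_i+2n^{-3})\le2\prod_iZ_i.$$
A successful estimate therefore locates $Y=\sum_i\log Z_i$ in an interval of length $\log8$.

In the coordinate $v$, the area between a chord and the parabola is $1/(6N^3)$. Changing one cell from chord to parabola thus increases $Y$ by at least $1/(6eN^3)$. The bit patterns that place $Y$ in any shorter interval form an antichain.

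Each evaluation depends on at most one bit, which we reveal to the algorithm. Suppose it stops after at most $nN/2$ evaluations. Then at least $nN/2$ bits remain independent and fair. By Sperner's theorem, each antichain has conditional probability $O((nN)^{-1/2})$. The conditional probability of success is therefore $O(N^{5/2}/\sqrt n)$.

Take $N$ to be a sufficiently small multiple of $n^{1/5}$, so that this probability is at most $1/3$. The algorithm must then make more than $nN/2$ evaluations with probability at least $1/3$. □

## VI. Conclusion

Order-restricted log-concave distributions can be sampled exactly in nearly linear expected time, although their normalizing constants cannot in general be estimated that quickly. As a consequence, exact CoTS costs only a polylogarithmic factor more per slot than unconstrained Thompson sampling. The sequential sampler previously proposed for this purpose has linear regret.

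Theorem 1 is a complexity result in the real-arithmetic model. We have not optimized its logarithmic factors, analysed its bit complexity or run simulations, and we do not expect CAP to be the fastest method for eight rates. It remains open whether (1) can be sampled in nearly linear time when the throughput is also constrained to be unimodal with an unknown peak.

## References

[1] H. Gupta, A. Eryilmaz, and R. Srikant, "Link rate selection using constrained Thompson sampling," in *Proc. IEEE INFOCOM*, 2019.

[2] H. Gupta, A. Eryilmaz, and R. Srikant, "Low-complexity, low-regret link rate selection in rapidly time-varying wireless channels," in *Proc. IEEE INFOCOM*, 2018.

[3] R. Combes, A. Proutiere, D. Yun, J. Ok, and Y. Yi, "Optimal rate sampling in 802.11 systems," in *Proc. IEEE INFOCOM*, 2014.

[4] A. E. Gelfand, A. F. M. Smith, and T.-M. Lee, "Bayesian analysis of constrained parameter and truncated data problems using Gibbs sampling," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

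[5] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman, "An empirical distribution function for sampling with incomplete information," *Ann. Math. Statist.*, vol. 26, 1955.

[6] J. Ridgway, "Computation of Gaussian orthant probabilities in high dimension," arXiv:1411.1314.

[7] M. Phan, Y. Abbasi-Yadkori, and J. Domke, "Thompson sampling and approximate inference," in *Proc. NeurIPS*, 2019.

[8] Z. I. Botev, "The normal law under linear restrictions: simulation and estimation via minimax tilting," *J. Roy. Statist. Soc. B*, vol. 79, 2017.

[9] M. Al-Saidi, A. Kuznetsov, and M. Nediak, "On ordered beta distribution and the generalized incomplete beta function," arXiv:2305.00846.

[10] A. Moscovich, "Fast calculation of p-values for one-sided Kolmogorov-Smirnov type statistics," arXiv:2009.04954.

[11] J. N. Corcoran and C. Miller, "Controlled accuracy Gibbs sampling of order constrained non-IID ordered random variates," arXiv:2012.15452.

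[12] Y. Kook and S. S. Vempala, "Gaussian cooling and Dikin walks: The interior-point method for logconcave sampling," arXiv:2307.12943.

[13] C. Lu and D. S. Hochbaum, "A unified approach for a 1D generalized total variation problem," *Math. Program.*, vol. 194, 2022.

[14] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," *Trans. Amer. Math. Soc.*, vol. 186, 1973.

[15] L. Devroye, *Non-Uniform Random Variate Generation*. Springer, 1986.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[17] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[19] S. Bubeck and C.-Y. Liu, "Prior-free and prior-dependent regret bounds for Thompson sampling," in *Proc. NIPS*, 2013.

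[20] E. Novak and K. Petras, "Optimal stochastic quadrature formulas for convex functions," *BIT*, vol. 34, 1994.

[21] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.
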